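\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\tail}{\overline{\Phi}}

\begin{document}
\title{A Short Regret Analysis of Thompson Sampling for Fatigue-aware Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit SBORS, the Thompson sampling algorithm of Wang and Tulabandhula for recommending sequences of items to users who may tire and leave. We give a short, self-contained proof of its regret bound for all admissible values of its parameters. The original analysis controls the waiting times between optimistic rounds. We instead bound each round separately, and the dependence between rounds enters through a single random variable. The resulting bound also has a better dependence on the number of items.
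\end{abstract}

\section{Introduction}

A platform that sends offers by email or notification takes a risk with every message. A relevant offer earns revenue, while an irrelevant one may cost the platform a subscriber. The platform usually knows neither how attractive its offers are nor how patient its users are, and it has to learn both while serving them.

We study the model of \citet{cao}. In each of $T$ rounds, a user reads an ordered list drawn from $N$ items. Each item read has one of three effects:
\begin{enumerate}
\item The user takes it, and the platform collects its revenue.
\item The user declines it and moves on to the rest of the list.
\item The user declines it and quits, and the platform pays a penalty.
\end{enumerate}

For this model \citet{wt} proposed the \emph{Sequential Bandit Online Recommendation System} (SBORS). Their main theorem is a regret bound that is polynomial in $N$ and of order $\sqrt T$ up to logarithms. The difficulty is that SBORS does not inflate its sampling variance by a logarithmic factor. Given the past, the probability of an optimistic sample can therefore be small. The original proof charges each round to the last optimistic round and bounds the moments of the gaps between such rounds.

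This paper makes three contributions. First, we prove the theorem with no analysis of these gaps and no division into good and bad events (Section~\ref{sec:regret}, Appendices A and B). We use only two outside facts, both textbook inequalities. Second, the proof lowers the factor $N^{5/2}$ in the theorem to $N^2$, and it matches the rate of \citet{cao} when the number of samples per round is tuned. Third, it accounts for random sample sizes and for items that are offered but never seen, two points that the original argument passes over (Section~\ref{sec:compare}).

\section{Literature Review}

\subsection{Multi-armed bandit problem}
Two ideas from the analysis of Thompson sampling (TS) underlie our proof. \citet{ag} bound the expected \emph{reciprocal} of the probability that the best arm receives a high sample. \citet{al} bound the regret of a round by the uncertainty of the action that an optimistic sample would select in that same round. Our Lemma~\ref{lem:round} is a version of the latter argument, and it uses Markov's inequality as \citet{russo} does. Algorithms that perturb all arms by one shared scalar are analyzed by \citet{vaswani} and \citet{huang}. Their perturbations are scaled logarithmically, which keeps the probability of optimism above a constant on a high-probability event. SBORS has no such scaling.

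\subsection{Assortment optimization problem}
Correlated sampling and variance boosting come from the work of \citet{mnl} on the multinomial logit bandit. So does the analysis through the spacing of optimistic epochs, which \citet{wt} adapt and which we avoid.

\subsection{Sequential choice bandit problem}
Cascading bandits were introduced by \citet{kveton}. \citet{zhong} analyze a TS algorithm for them with one shared Gaussian, again scaled logarithmically. \citet{cao} add revenues and abandonment, and obtain regret $O(N\sqrt{T\log T})$ with upper confidence bounds (UCB). Lemma~\ref{lem:value} is a variant of their monotonicity and coupling arguments. Its second part is a smoothness bound weighted by observation probabilities, in the sense of \citet{wc}. We know of no proof of the SBORS bound other than that of \citet{wt}.

\section{Model}

Item $i\in\{1,\dots,N\}$ has a known revenue $r_i\in[0,1]$ and an unknown selection probability $u_i\in[0,1]$. After each rejection the user stays with unknown probability $q\in[0,1]$, and abandonment has a known cost $c\in[0,1]$. We regard the unknown parameters as the probabilities of heads of $N+1$ coins:
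\[
\mu=(\mu_0,\mu_1,\dots,\mu_N)=(q,u_1,\dots,u_N).
\]
The platform offers a sequence $\bS$ of distinct items. On reaching item $i$, the user tosses coin $i$, and heads ends the session with payoff $r_i$. Otherwise the user tosses coin $0$. Tails ends the session with payoff $-c$, and heads leads to the next item. If the sequence runs out, the payoff is $0$.

For $x\in[0,1]^{N+1}$, let $V(\bS,x)$ be $c$ plus the expected payoff of $\bS$ when the coins have parameters $x$. Adding $c$ changes neither maximizers nor regret, and it makes $V$ nonnegative:
\begin{equation}\label{eq:rec}
V(\emptyset,x)=c,\qquad V((i,\bS),x)=x_i(r_i+c)+(1-x_i)\,x_0\,V(\bS,x).
\end{equation}
Put $V^*(x)=\max_{\bS}V(\bS,x)$. If $\bS^t$ is offered in round $t$, the regret is
\[
Reg(T;\mathbf u,q)=\E\sum_{t=1}^T\big(V^*(\mu)-V(\bS^t,\mu)\big).
\]

\section{Algorithm}

SBORS uses constants $\alpha>0$ and $\beta\ge2$ and an integer $R\ge1$. Every coin starts with one fictitious head and one fictitious tail. Counting these, let $n_i(t)$ be the number of tosses of coin $i$ before round $t$, and let $\hat\mu_i(t)$ be the fraction of heads. (In \citet{wt} the counts are called $N_q(t)$ and $T_i(t)$.) Round $t$ has three steps.

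\medskip\noindent\textbf{Posterior approximation:} For $0\le i\le N$, set
\[
\sigma_i(t)=\sqrt{\frac{\alpha\hat\mu_i(t)(1-\hat\mu_i(t))}{n_i(t)+1}}+\sqrt{\frac{\beta}{n_i(t)}}.
\]
With $\kappa=\sqrt\alpha+\sqrt\beta$, the only property we need is
\begin{equation}\label{eq:sigma}
\sqrt{2/n_i(t)}\le\sigma_i(t)\le\kappa/\sqrt{n_i(t)}.
\end{equation}

\noindent\textbf{Correlated sampling:} Let $Z_t$ be the maximum of $R$ fresh independent standard Gaussians. The sampled parameter vector is $x^t(Z_t)$, where $x^t_i(z)$ is $\hat\mu_i(t)+z\sigma_i(t)$ clipped to $[0,1]$.

\medskip\noindent\textbf{Sequence selection:} Let $\bS^t(z)$ maximize $V(\cdot,x^t(z))$, with ties broken by any rule fixed before the Gaussians are drawn. Offer $\bS^t=\bS^t(Z_t)$ and record the user's tosses.

\medskip
\citet{wt} do not write out the clipping. However, their expected payoff is defined for probabilities, and they apply to the samples a lemma stated only on $[0,1]$. Appendix C shows that their theorem would be false if unclipped samples were substituted into the payoff formula.

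\section{Regret Analysis for SBORS}\label{sec:regret}

The second inequality below is Theorem 2 of \citet{wt}.

\begin{theorem}[Main Result]\label{thm:main}
There is an absolute constant $C$ such that, for all $N,T,R\ge1$ and every instance, SBORS satisfies
\begin{equation}\label{eq:main}
Reg(T;\mathbf u,q)\le C\kappa N\,(N\log 2NT)^{1/3}\sqrt{T\log 2TR}.
\end{equation}
Consequently, with $C_1,C_2,C_3$ depending only on the constants $\alpha$ and $\beta$,
\begin{equation}\label{eq:orig}
Reg(T;\mathbf u,q)\le C_1N^2\sqrt{NT\log TR}+C_2N\sqrt{T\log TR\cdot\log T}+\frac{C_3N}{R},
\end{equation}
and the first term can be replaced by $C_1N^2\sqrt{T\log TR}$.
\end{theorem}

\noindent\textbf{Proof Sketch:} Let $m_i(\bS)$ be the expected number of tosses of coin $i$ when $\bS$ is offered under $\mu$. Define the \emph{width} of a sequence and the \emph{standardized error} of the estimates by
\[
w_t(\bS)=\sum_{i=0}^N m_i(\bS)\sigma_i(t),\qquad
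\rho_t=\max\Big\{1,\ \max_{0\le i\le N}\frac{|\hat\mu_i(t)-\mu_i|}{\sigma_i(t)}\Big\}.
\]
The sample is optimistic in every coordinate when $Z_t\ge\rho_t$. Given the past, this has probability at least $\tail(\rho_t)$, where $\tail$ is the standard Gaussian upper tail. Up to a factor $\rho_t+|Z_t|$, we bound the regret of round $t$ by the width of $\bS^t$ divided by $\tail(\rho_t)$. The values $\sigma_i(t)$, summed over the tosses that actually occur, total $O(N\sqrt T)$ on \emph{every} sample path. It then suffices to bound one moment of a variable that dominates all the $\rho_t$.

\medskip\noindent\textbf{Key Lemmas:} The first lemma gives that moment. It holds because, for $\beta\ge2$, the estimation errors have lighter tails than the sampling noise.

\begin{lemma}[Concentration]\label{lem:conc}
The process can be realized together with a random variable $\rho$, independent of $(Z_1,\dots,Z_T)$, such that $\rho_t\le\rho$ for all $t\le T$ and
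\[
\E\big[\rho/\tail(\rho)\big]\le C_0\,(N\log 2NT)^{1/3},
\]
where $C_0$ is an absolute constant.
\end{lemma}

The second lemma collects what we need about the payoff.

\begin{lemma}\label{lem:value}
Let $x,y\in[0,1]^{N+1}$.
\begin{enumerate}
\item (Monotonicity) If $x\le y$ coordinatewise, then $V^*(x)\le V^*(y)$.
\item (Lipschitz) For every $\bS$, $\ |V(\bS,x)-V(\bS,\mu)|\le2\sum_{i=0}^N m_i(\bS)|x_i-\mu_i|$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Bounding the two terms of a round:} Following \citet{wt}, we split the regret of round $t$ at the sampled optimal value $V^*(x^t(Z_t))$. Both parts are bounded through the same quantity. We write $\E_t$ for expectation given the history before $Z_t$ is drawn.

\begin{lemma}[One round]\label{lem:round}
Let $D_t(z)=2(\rho_t+|z|)\,w_t(\bS^t(z))$. Then
\[
V^*(\mu)-\E_tV^*(x^t(Z_t))\le\frac{2\,\E_tD_t(Z_t)}{\tail(\rho_t)}
\quad\text{and}\quad
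V^*(x^t(Z_t))-V(\bS^t,\mu)\le D_t(Z_t).
\]
\end{lemma}

Appendix A proves the lemmas, and Appendix B sums over the rounds.

\section{Comparison with Earlier Analyses}\label{sec:compare}

\noindent\textbf{The original proof.} \citet{wt} compare a round with an earlier optimistic round, which had a different posterior. This requires moment bounds on the gaps between optimistic rounds (their Lemma 6), failure events at pairs of times, and repeated use of the Cauchy--Schwarz inequality. We need none of these, nor their tail estimates for the samples (their Lemmas 3 and 5).

Two steps of the original also need more justification than they receive. Hoeffding's inequality is applied at the adaptively chosen sample size $T_i(t)$. The sum of $T_i(t)^{-1/2}$ is evaluated as if $T_i(t)$ grew whenever item $i$ is offered, although it grows only when the item is seen. Our Lemma~\ref{lem:conc} is uniform over sample sizes, and the weights $m_i(\bS)$ count only tosses that take place.

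\medskip\noindent\textbf{The UCB bound.} Theorem~\ref{thm:main} makes no use of the extra optimism that $R$ samples provide. Given the past, the exact probability that $Z_t\ge\rho_t$ is $p_t=1-(1-\tail(\rho_t))^R$, and Lemma~\ref{lem:round} holds with $p_t$ in place of $\tail(\rho_t)$. Since $(1-a)^R\le1/(1+Ra)$ for $a\in[0,1]$, we have $1/p_t\le1+1/(R\tail(\rho_t))$, and so
\[
\frac{\rho_t+|Z_t|}{p_t}\le\rho+|Z_t|+\frac{\rho\,(1+|Z_t|)}{R\,\tail(\rho)}.
\]
Jensen's inequality applied to \eqref{eq:moment} gives $\E\rho=O(\sqrt{\log2NT})$. With these substitutions, Appendix B yields
\[
Reg(T;\mathbf u,q)=O\Big(\kappa N\sqrt{T\log 2NTR}\,\Big(1+\frac{(N\log2NT)^{1/3}}{R}\Big)\Big).
\]
For $T\ge\max\{N,2\}$ and $R=\lceil(N\log2NT)^{1/3}\rceil$, this is the rate $O(N\sqrt{T\log T})$ of \citet{cao}.

\section{Conclusion}

The regret bound for SBORS follows from a one-round inequality, a deterministic count of observations, and one moment estimate. The user model enters only through Lemma~\ref{lem:value} and the number of tosses per round, so the argument may be useful for other models of user behavior. It does not cover the version with independent Beta posteriors that \citet{wt} also propose.

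\section*{Appendix A: Proofs of Lemmas}

The two outside facts are the following.
\begin{itemize}
\item[(H)] If $\xi_1,\xi_2,\dots$ are independent and $[0,1]$-valued, and $M(k)=\sum_{j\le k}(\xi_j-\E\xi_j)$, then $P(\max_{k\le n}|M(k)|\ge y\sqrt n)\le2e^{-2y^2}$ for $y\ge0$ \citep[Theorem 1 and (2.17)]{hoeffding}.
\item[(G)] Standard Gaussians $\theta_1,\dots,\theta_n$ satisfy $\E\max_j|\theta_j|\le\sqrt{2\log2n}$ \citep[Section 2.5]{blm}.
\end{itemize}

\noindent\textbf{Proof of Lemma~\ref{lem:conc}:}
We use the standard devices of drawing outcomes in advance and grouping sample sizes dyadically \citep{ls}. For each coin, draw an infinite sequence of tosses, independently of the other coins and of the Gaussians, and let the users consume it in order. Let $M_i(k)$ be the number of heads in the first $k$ tosses of coin $i$, minus $k\mu_i$. Put
\[
Y=\max_{0\le i\le N}\ \max_{1\le k\le NT}\frac{|M_i(k)|}{\sqrt{2k}},\qquad \rho=Y+1.
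\]
Then $\rho$ is independent of the Gaussians. Before round $t$, coin $i$ has had $k=n_i(t)-2\le NT$ real tosses. By \eqref{eq:sigma},
\[
\frac{|\hat\mu_i(t)-\mu_i|}{\sigma_i(t)}\le\frac{|M_i(k)+1-2\mu_i|}{\sqrt{2(k+2)}}\le Y+1,
\]
so $\rho_t\le\rho$.

At most $\log_2 2NT$ blocks $2^{j-1}\le k<2^j$ cover $1\le k\le NT$, and $2k\ge2^j$ on the $j$th block. Apply (H) with $n=2^j$ to each coin and each block. This gives
\[
P(Y\ge y)\le2(N+1)\log_2(2NT)\,e^{-2y^2}\le Ae^{-2y^2},\qquad A=6N\log2NT.
\]
Thus $P(e^{2Y^2/3}\ge s)\le As^{-3}$ for $s\ge1$, and
\begin{equation}\label{eq:moment}
\E\,e^{2Y^2/3}\le A^{1/3}+\int_{A^{1/3}}^\infty As^{-3}\,ds=\tfrac32A^{1/3}.
\end{equation}
Integrating the Gaussian density over $[\rho,\rho+1]$ shows that $\rho/\tail(\rho)\le\sqrt{2\pi}\,(Y+1)e^{(Y+2)^2/2}$. Since $1/2<2/3$, this is at most an absolute constant times $e^{2Y^2/3}$. \qed

\bigskip\noindent\textbf{Proof of Lemma~\ref{lem:value}:}

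\emph{Part 1.} We show by induction on length that every $\bS$ has a subsequence $\bS'$ with $V(\bS,x)\le V(\bS',y)$. The empty sequence is trivial. Given such a pair $\bS,\bS'$, put $v=y_0V(\bS',y)$. By \eqref{eq:rec},
\[
V((i,\bS),x)\le x_i(r_i+c)+(1-x_i)v.
\]
If $r_i+c\ge v$, the right side is nondecreasing in $x_i$, so it is at most $V((i,\bS'),y)$. Otherwise it is at most $v\le V(\bS',y)$. (The last item is always kept, since there $v\le c$. The lemma therefore also holds if sequences must be nonempty or of bounded length.)

\emph{Part 2.} Run the session under $\mu$ and under $x$, using the same uniform random number for the $k$th toss of both runs. A coin shows heads when the number is below its parameter. The payoffs lie in $[-1,1]$. They agree unless, for some $i$, a toss of coin $i$ in the $\mu$-run uses a number between $\mu_i$ and $x_i$. Given the earlier tosses, each toss of coin $i$ does so with probability $|x_i-\mu_i|$. By a union bound, the payoffs differ with probability at most $\sum_i m_i(\bS)|x_i-\mu_i|$. \qed

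\bigskip\noindent\textbf{Proof of Lemma~\ref{lem:round}:}
Clipping does not increase the distance to $\mu_i$, so $|x_i^t(z)-\mu_i|\le(\rho_t+|z|)\sigma_i(t)$. By the Lipschitz bound,
\begin{equation}\label{eq:width}
|V(\bS,x^t(z))-V(\bS,\mu)|\le2(\rho_t+|z|)\,w_t(\bS)\qquad\text{for all $\bS$ and $z$.}
\end{equation}
Taking $z=Z_t$ and $\bS=\bS^t$ gives the second claim.

For the first claim, fix $y\ge\rho_t$ and let $\bS=\bS^t(y)$. For any real $z$, write $z^-=\max\{-z,0\}$. Then $\mu\le x^t(y)$ and $x^t(-z^-)\le x^t(z)$. Using monotonicity, then the optimality of $\bS$ at $x^t(y)$, and then \eqref{eq:width} twice, we get
\begin{align*}
V^*(\mu)-V^*(x^t(z))
&\le V^*(x^t(y))-V^*(x^t(-z^-))\\
&\le V(\bS,x^t(y))-V(\bS,x^t(-z^-))\\
&\le2(2\rho_t+y+z^-)\,w_t(\bS).
\end{align*}
Since $Z_t$ is at least the first of its $R$ Gaussians, $\E_tZ_t^-\le1\le y$. Averaging over $z=Z_t$ gives
\[
V^*(\mu)-\E_tV^*(x^t(Z_t))\le2D_t(y)\qquad\text{for every }y\ge\rho_t.
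\]
The left side is fixed by the past. The nonnegative variable $2D_t(Z_t)$ is at least this large whenever $Z_t\ge\rho_t$, which has conditional probability at least $\tail(\rho_t)$. Markov's inequality gives the claim. \qed

\section*{Appendix B: Proof of the Theorem}

Add the two bounds of Lemma~\ref{lem:round} and sum over $t$:
\[
Reg(T;\mathbf u,q)\le6\,\E\sum_{t=1}^T\frac{\rho_t+|Z_t|}{\tail(\rho_t)}\,w_t(\bS^t).
\]
Let $K_i(t)$ be the number of tosses of coin $i$ in round $t$. Given the past and $Z_t$, its mean is $m_i(\bS^t)$. We may therefore replace $w_t(\bS^t)$ by $\sum_iK_i(t)\sigma_i(t)$ inside the expectation. After this replacement, we use $1\le\rho_t\le\rho$ on each sample path to obtain
\[
Reg(T;\mathbf u,q)\le6\,\E\bigg[\frac{\rho}{\tail(\rho)}\Big(1+\max_{t\le T}|Z_t|\Big)\sum_{t=1}^T\sum_{i=0}^NK_i(t)\sigma_i(t)\bigg].
\]

In the $\ell$th round in which coin $i$ is tossed, $n_i(t)\ge\ell$, so $\sigma_i(t)\le\kappa/\sqrt\ell$. In any round, coin $0$ is tossed at most $N$ times and each other coin at most once. Hence, on every sample path,
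\[
\sum_{t=1}^T\sum_{i=0}^NK_i(t)\sigma_i(t)\le2N\sum_{\ell=1}^T\frac{\kappa}{\sqrt\ell}\le4\kappa N\sqrt T.
\]
The other two factors are independent. Lemma~\ref{lem:conc} and (G) now give
\[
Reg(T;\mathbf u,q)\le24\,C_0\,\kappa N\sqrt T\,(N\log2NT)^{1/3}\big(1+\sqrt{2\log2TR}\big),
\]
which proves \eqref{eq:main}.

To deduce \eqref{eq:orig}, use $(ab^2)^{1/3}\le a+b$ for $a,b\ge0$:
\[
(N\log2NT)^{1/3}\le N+\sqrt{\log2NT}\le2N+\sqrt{\log T}.
\]
If $TR\ge2$, then $\log2TR\le2\log TR$, so \eqref{eq:main} implies
\[
Reg(T;\mathbf u,q)\le3C\kappa\Big(N^2\sqrt{T\log TR}+N\sqrt{T\log TR\cdot\log T}\Big).
\]
If $T=R=1$, the regret is at most $2\le2N/R$. \qed

\section*{Appendix C: Why the Samples Are Clipped}

This appendix is not used in the proof. Suppose that the algorithm maximized the polynomial \eqref{eq:rec} at the unclipped sample $x$. Take $N=3$, $c=1$, $(r_1,r_2,r_3)=(1,0,0)$, $\mathbf u=(1,1,1)$ and $R=\lceil\exp(T^{3/4})\rceil$, and let $T\to\infty$. The right side of \eqref{eq:orig} is $o(T)$. Every user takes the first item offered, so coin $0$ is never tossed, and a round has regret $1$ unless item $1$ comes first.

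With probability at least $1-T\exp(-R\tail(T^{3/8}))=1-o(1)$, every $Z_t$ is at least $T^{3/8}$. On this event, uniformly in $t$ and $i\in\{1,2,3\}$,
\[
x_0=\Theta(Z_t),\qquad a_i:=x_0(x_i-1)=\Theta\big(Z_t^2/\sqrt{n_i(t)}\big)\to\infty,\qquad x_i=o(a_i).
\]
By \eqref{eq:rec}, $V(\bS,x)=(1+o(1))\prod_{i\in\bS}(-a_i)$, so the maximizer has exactly two items. Comparison with the sequence $(2,3)$ shows that it contains item $1$ only if $n_1(t)=O(n_2(t)+n_3(t))$. The same relation therefore holds for the final counts, which sum to $T+6$. Thus item $2$ or item $3$ comes first in $\Omega(T)$ rounds, and the regret is linear in $T$.

\end{document}
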